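\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{remark}{Remark}
\newproof{pf}{Proof}

\newcommand{\N}{\mathbb{N}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\inv}{\mathrm{inv}}

\begin{document}

\begin{frontmatter}

\title{The entropy of an invariant partition via first visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an uncertain discrete-time control system, the entropy of a finite invariant partition of a set $Q$ bounds from above the data rate needed to keep the state in $Q$. Tomar, Kawan and Zamani proved that this entropy is the maximum cycle mean of a weighted directed graph. In this paper, we derive their theorem directly from the definitions, through one chain of three inequalities. Earlier proofs decompose paths into cycles. We replace that step by the observation that, once the maximum cycle mean is subtracted from the weights, the partial sums along a path can set a record only on the first visit to a node. The proof uses no outside results and gives an explicit error bound for every time horizon. An example shows that this bound can be attained.
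\end{abstract}

\begin{keyword}
Invariance entropy \sep uncertain control systems \sep maximum cycle mean
\end{keyword}

\end{frontmatter}

\section{Introduction}

A controller that receives its measurements through a digital channel has only finitely many bits per time step on which to act. \emph{Invariance entropy (IE)} measures how many it needs, on average, to confine the state to a prescribed set $Q$. For uncertain systems, the IE is an infimum over invariant covers of $Q$, so every cover whose entropy can be evaluated provides an upper bound. Tomar, Kawan and Zamani \cite[Thm.~1]{TKZ} evaluated the entropy of every invariant partition. It equals the growth rate of the largest path weight in a graph whose nodes are the cells of the partition, and also the maximum cycle mean of that graph. The latter number can be computed by Karp's algorithm \cite{Karp}.

In this paper, we give a short proof of both equalities for all invariant partitions, with no connectivity assumption on the graph. The main step is to bound the weight of a long path. Subtract the maximum cycle mean from all weights and follow the partial sums along the path. On a return to a node, the sum is no larger than it was on the earlier visit. Each node can therefore raise the running maximum at most once, and the bound follows. Two estimates taken from the definition of a spanning set then complete a chain of inequalities whose ends differ by a constant. Both equalities, and the existence of both limits, are read off from this chain.

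{\bf Brief literature review.} Entropy notions for the invariance problem go back to \cite{NEMM} and \cite{CK}, which treat deterministic systems. The version for uncertain systems, also called invariance feedback entropy, and its data-rate theorem are due to \cite{RZ,TRZ}. Zhong, Huang and Zou \cite[Thms.~3.1 and 3.2]{ZHZ} extended the formula of \cite{TKZ} to certain overlapping covers, called quasi-invariant-partitions. Our proof applies to these as well, see Remark~\ref{rem_quasi}. The link between long optimal paths and optimal cycle means is classical \cite{TG,Karp}.

{\bf Related work:} The two proofs of the entropy formula known to us, in \cite{TKZ} and \cite{ZHZ}, follow the same plan. They first determine an optimal spanning set. They then decompose an arbitrary path into simple cycles and a short remainder, and account for the lengths and weights of the pieces. The decomposition is quoted from \cite{TG} in the first paper and built by repeated use of the pigeonhole principle in the second. Repeated deletion of cycles is also the usual way to prove the graph-theoretic statement alone; see \cite[Thm.~4]{BA} for a concise recent version. Our Lemma~\ref{lem_first} removes this step. It leaves the path intact, so there is no deletion procedure and no remainder to estimate.

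We retain two ideas from \cite[Lems.~1 and 2]{TKZ}, and prove what we need of them: the paths of the graph form a spanning set, and a path can be followed inside any spanning set. Subtracting the optimal mean from the weights, as in \cite{Karp}, and averaging over cyclic shifts are standard devices. Looking at record values is familiar from pumping arguments for counter automata. Our contribution is the shorter proof obtained from these devices, together with its error bound.

{\bf Notation:} Throughout, $\N=\{1,2,\ldots\}$, and $[a;b]$ is the set of integers $t$ with $a\le t\le b$. Sequences are indexed from $0$, and $\AC^{\tau}$ consists of the sequences of length $\tau$ with entries in $\AC$. The restrictions $\alpha|_{[0;t]}$ are the \emph{prefixes} of $\alpha$. A family of sets \emph{covers} a set if its union contains that set. The members of a partition, called \emph{cells}, are nonempty and pairwise disjoint. The number of elements of a finite set $M$ is $|M|$. Empty sums equal $0$ and empty products equal $1$.

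\section{Background on invariance entropy}

This section recalls the definitions of \cite{TRZ,TKZ}. We consider an \emph{uncertain control system}
\begin{equation}\label{eq_sys}
  \Sigma:\quad x_{t+1}\in F(x_t,u_t),
\end{equation}
in which $F$ assigns a nonempty subset of $X$ to every pair $(x,u)\in X\times U$, and a nonempty set $Q\subseteq X$. In \cite{TKZ}, $X$ and $U$ lie in Euclidean spaces and $Q$ is compact. We will not need these assumptions.

An \emph{invariant cover} $(\AC,G)$ of $Q$ consists of a finite family $\AC$ of sets with union $Q$ and a map $G:\AC\to U$ such that
\begin{equation*}
  T(A):=\bigcup_{x\in A}F(x,G(A))\subseteq Q\quad\mbox{for all }A\in\AC.
\end{equation*}
Its existence implies that $Q$ is controlled invariant. We speak of an \emph{invariant partition} if $\AC$ is a partition.

Let $\tau\in\N$ and $\JC\subseteq\AC^{\tau}$. Put $I_{\JC}:=\{\alpha(0):\alpha\in\JC\}$. For $\alpha\in\JC$ and $t\in[0;\tau-2]$, the possible continuations of the prefix $\alpha|_{[0;t]}$ form the set
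\begin{equation*}
  P_{\JC}(\alpha|_{[0;t]}):=\{\hat\alpha(t+1):\hat\alpha\in\JC,\ \hat\alpha|_{[0;t]}=\alpha|_{[0;t]}\}.
\end{equation*}
The set $\JC$ is \emph{$(\tau,Q)$-spanning} if, for all such $\alpha$ and $t$,
\begin{equation}\label{eq_span}
  P_{\JC}(\alpha|_{[0;t]})\mbox{ covers }T(\alpha(t)),
\end{equation}
and if, in addition, $I_{\JC}$ covers $Q$. Its \emph{expansion number} is then\footnote{In \cite{TKZ}, the set $I_{\JC}$ is denoted by $P_{\JC}(\alpha)$, and its cardinality appears as the factor with index $t=\tau-1$.}
\begin{equation}\label{eq_exp}
  \NC(\JC):=|I_{\JC}|\,\max_{\alpha\in\JC}\prod_{t=0}^{\tau-2}|P_{\JC}(\alpha|_{[0;t]})|.
\end{equation}
Let $\bar r_{\inv}(\tau)=\bar r_{\inv}(\tau,Q,\AC,G)$ be the minimum of $\NC(\JC)$ over the $(\tau,Q)$-spanning sets $\JC$. The \emph{entropy} of $(\AC,G)$ is
\begin{equation*}
  \bar h(\AC,G):=\lim_{\tau\to\infty}\frac1\tau\log_2\bar r_{\inv}(\tau),
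\end{equation*}
and the IE of $Q$ is the infimum of these numbers over all invariant covers. For partitions, the existence of the limit will be part of what we prove.

\section{Entropy of an invariant partition}

In this section, we state and prove the entropy formula. Fix an invariant partition $(\AC,G)$ and, for $A\in\AC$, put
\begin{align*}
  D(A)&:=\{A'\in\AC:T(A)\cap A'\neq\emptyset\},\\
  w(A)&:=\log_2|D(A)|.
\end{align*}
Since $\emptyset\neq T(A)\subseteq Q$, the family $D(A)$ is nonempty and covers $T(A)$.

Let $\GC$ be the directed graph on $\AC$ in which the successors of $A$ are the members of $D(A)$. A \emph{path} is a sequence of nodes in which each node after the first is a successor of the preceding one; nodes may be repeated. For $\tau\in\N\cup\{\infty\}$, the paths with $\tau$ entries form the set $W_{\tau}(\GC)$. Every node has a successor, so every finite path extends to an infinite one. For $\alpha\in W_{\infty}(\GC)$ and $\tau\in\N$, we abbreviate
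\begin{equation*}
  S_{\tau}(\alpha):=\sum_{t=0}^{\tau-2}w(\alpha(t)),\qquad
  M_{\tau}:=\max_{\alpha\in W_{\infty}(\GC)}S_{\tau}(\alpha).
\end{equation*}

A \emph{cycle} is a path $c=(A_1,\ldots,A_k)$ with $k\in\N$ and $A_1\in D(A_k)$. Its mean weight and the \emph{maximum cycle mean} are\footnote{Cycles exist because an infinite path repeats a node. The maximum is attained among the finitely many cycles without repeated nodes, since any other cycle splits into two shorter ones, one of which has at least the same mean. The proofs below use only that $w^*$ is the least upper bound of the cycle means.}
\begin{equation*}
  w_{\rm m}(c):=\frac1k\sum_{i=1}^k w(A_i),\qquad
  w^*=w^*_{\rm m}(\GC):=\max_c w_{\rm m}(c).
\end{equation*}
Our error term is the total excess of the weights over $w^*$,
\begin{equation*}
  K:=\sum_{A\in\AC}\max\{w(A)-w^*,0\}.
\end{equation*}
Formula \eqref{eq_main} below is the statement of \cite[Thm.~1]{TKZ}.

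\begin{thm}\label{thm_main}
Let $(\AC,G)$ be an invariant partition of a nonempty set $Q$ for the system \eqref{eq_sys}. Then, for every $\tau\in\N$,
\begin{equation}\label{eq_chain}
  (\tau-1)w^*\le\log_2\frac{\bar r_{\inv}(\tau)}{|\AC|}\le M_{\tau}\le(\tau-1)w^*+K.
\end{equation}
Consequently, the limit defining $\bar h(\AC,G)$ and the limit below exist, and
\begin{equation}\label{eq_main}
  \bar h(\AC,G)=\lim_{\tau\to\infty}\frac1\tau\max_{\alpha\in W_{\infty}(\GC)}\sum_{t=0}^{\tau-2}w(\alpha(t))=w^*_{\rm m}(\GC).
\end{equation}
\end{thm}

We begin with the first-visit argument.

\begin{lem}\label{lem_first}
For all $\alpha\in W_{\infty}(\GC)$ and $\tau\in\N$, we have $S_{\tau}(\alpha)\le(\tau-1)w^*+K$.
\end{lem}

\begin{pf}
Put $s_{-1}:=0$ and $s_t:=\sum_{i=0}^{t}(w(\alpha(i))-w^*)$ for $t\ge0$. If $\alpha(t)=\alpha(j)$ for some $0\le j<t$, then $(\alpha(j+1),\ldots,\alpha(t))$ is a cycle, and so $s_t\le s_j$. Hence the running maximum $\max\{s_{-1},\ldots,s_t\}$ can increase at time $t$ only if this is the first visit to the node $A=\alpha(t)$, and then by at most $s_t-s_{t-1}=w(A)-w^*$. It starts at $0$ and each node has at most one first visit, so it never exceeds $K$. In particular, $s_{\tau-2}\le K$. \hfill\qed
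\end{pf}

\begin{pf} (of Theorem~\ref{thm_main})
The third inequality in \eqref{eq_chain} is Lemma~\ref{lem_first}.

For the second, take $\JC=W_{\tau}(\GC)$. As all finite paths extend, $I_{\JC}=\AC$ and $P_{\JC}(\alpha|_{[0;t]})=D(\alpha(t))$. Thus $\JC$ is $(\tau,Q)$-spanning and $\NC(\JC)=|\AC|\,2^{M_{\tau}}$.

For the first, let $\JC$ be any $(\tau,Q)$-spanning set and $c$ any cycle. Consider the infinite paths that run around $c$, one from each starting position. At each time they occupy every position of $c$ once, so the average of $S_{\tau}$ over them is $(\tau-1)w_{\rm m}(c)$. Choose one of them, $\beta$, with $S_{\tau}(\beta)\ge(\tau-1)w_{\rm m}(c)$.

Since $\AC$ is a partition, a family of cells that covers a set contains every cell meeting that set. Hence $I_{\JC}=\AC\ni\beta(0)$. Likewise, if $t\le\tau-2$ and $\beta|_{[0;t]}$ is a prefix of a member of $\JC$, then \eqref{eq_span} gives
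\begin{equation}\label{eq_follow}
  P_{\JC}(\beta|_{[0;t]})\supseteq D(\beta(t))\ni\beta(t+1),
\end{equation}
so $\beta|_{[0;t+1]}$ is such a prefix too. Therefore $\beta|_{[0;\tau-1]}\in\JC$, and \eqref{eq_exp} and \eqref{eq_follow} yield
\begin{equation*}
  \log_2\frac{\NC(\JC)}{|\AC|}\ge S_{\tau}(\beta)\ge(\tau-1)w_{\rm m}(c).
\end{equation*}
As $\JC$ and $c$ were arbitrary, \eqref{eq_chain} is proved. Dividing it by $\tau$ and letting $\tau\to\infty$ gives \eqref{eq_main}. \hfill\qed
\end{pf}

The same proof gives two further known results.

\begin{remark}\label{rem_exact}
The induction in \eqref{eq_follow} works for every $\beta\in W_{\infty}(\GC)$. The second inequality in \eqref{eq_chain} is therefore an equality, which recovers the identity $\bar r_{\inv}(\tau)=|\AC|\,2^{M_{\tau}}$ obtained in \cite{TKZ}.
\end{remark}

\begin{remark}\label{rem_quasi}
An invariant cover is a \emph{quasi-invariant-partition} \cite{ZHZ} if the following holds for each $A\in\AC$: some point of $A$ lies in no other member of $\AC$, and, for each $B\in D(A)$, some point of $T(A)\cap B$ lies in no other member of $D(A)$. The first condition makes the members of $\AC$ nonempty and forces $I_{\JC}=\AC$ for every spanning set $\JC$. The second forces the inclusion in \eqref{eq_follow}, because members outside $D(A)$ do not meet $T(A)$. We used the partition property for nothing else, so Theorem~\ref{thm_main} holds for these covers. This gives \cite[Thms.~3.1 and 3.2]{ZHZ}.
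\end{remark}

\section{Example}

We now show that the constant $K$ in \eqref{eq_chain} can be attained. Let $q\ge3$, $X=Q=[1;q]$ and $U=\{0\}$, and put
\begin{equation*}
  F(i,0):=[i+1;q]\quad\mbox{for }i<q,\qquad F(q,0):=\{q\}.
\end{equation*}
Let $\AC$ be the partition of $Q$ into singletons. Then $w(\{i\})=\log_2(q-i)$ for $i<q$, and $w(\{q\})=0$. Every cycle stays at $\{q\}$, so
\begin{equation*}
  w^*=0,\qquad K=\log_2\bigl((q-1)!\bigr).
\end{equation*}
The path $\alpha$ that visits $\{1\},\ldots,\{q\}$ in order and then remains at $\{q\}$ has $S_{\tau}(\alpha)=K$ for all $\tau\ge q$. For these $\tau$, the third inequality in \eqref{eq_chain} is an equality, and Remark~\ref{rem_exact} gives $\bar r_{\inv}(\tau)=q!$, although $\bar h(\AC,G)=0$. An error term of order $|\AC|\log_2|\AC|$ is thus unavoidable in general.

\section{Conclusion and future work}

We have proved the cycle-mean formula of Tomar, Kawan and Zamani for invariant partitions without decomposing paths and without appealing to subadditivity. The proof also determines $\log_2\bar r_{\inv}(\tau)$ up to the additive constant $K$, uniformly in $\tau$. For a general invariant cover with nonempty members, the second and third inequalities in \eqref{eq_chain} remain valid with the same proofs. The argument for the first does not carry over, because a spanning set may cover $T(A)$ by a proper subfamily of $D(A)$. It would be interesting to find an equally short treatment of such covers.

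\begin{thebibliography}{9}

\bibitem{BA}
J.~Blanco-Romero, F.~Almenares Mendoza, On the min-entropy asymptotics of binary context graphs, arXiv:2612.24304 (2026).

\bibitem{CK}
F.~Colonius, C.~Kawan, Invariance entropy for control systems, SIAM J. Control Optim. 48 (2009) 1701--1721.

\bibitem{Karp}
R.~M.~Karp, A characterization of the minimum cycle mean in a digraph, Discrete Math. 23 (1978) 309--311.

\bibitem{NEMM}
G.~N.~Nair, R.~J.~Evans, I.~M.~Y.~Mareels, W.~Moran, Topological feedback entropy and nonlinear stabilization, IEEE Trans. Automat. Control 49 (2004) 1585--1597.

\bibitem{RZ}
M.~Rungger, M.~Zamani, Invariance feedback entropy of nondeterministic control systems, in: Proc. 20th International Conference on Hybrid Systems: Computation and Control, 2017.

\bibitem{TKZ}
M.~S.~Tomar, C.~Kawan, M.~Zamani, Numerical over-approximation of invariance entropy via finite abstractions, Systems Control Lett. (2022). Statement numbers refer to arXiv:2011.02916.

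\bibitem{TRZ}
M.~S.~Tomar, M.~Rungger, M.~Zamani, Invariance feedback entropy of uncertain control systems, IEEE Trans. Automat. Control 66 (2021); arXiv:1706.05242.

\bibitem{TG}
I.~L.~Traiger, A.~Gill, On an asymptotic optimization problem in finite, directed, weighted graphs, Information and Control 13 (1968) 527--533.

\bibitem{ZHZ}
X.~Zhong, Y.~Huang, X.~Zou, Invariance entropy for uncertain control systems, Systems Control Lett. 180 (2023) 105623. Statement numbers refer to arXiv:2205.05510.

\end{thebibliography}

\end{document}
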